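# The Computational Cost of Competing with a Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples an efficient algorithm needs in order to predict nearly as well as the best forest with $l$ leaves in total, for binary classification in a fixed dimension $d\ge2$ and under an arbitrary distribution. With unlimited computation, about $l$ examples suffice. For axis-aligned forests with constant leaves, we give a polynomial-time algorithm that uses about $l^{3d/4}$ examples when $d$ is even, and slightly more when $d$ is odd. In the plane, we match its exponent $3/2$ by an unconditional lower bound against low-degree predictors and sum-of-squares relaxations. In higher dimensions, our lower exponent is $5d/8$. For forests of composite trees with polynomial leaves, and for oblique forests, we prove a lower bound of the same kind with exponent $d$, which a histogram rule matches. For polytopes with $l$ facets in $\mathbb R^5$, both exponents equal $2$. Assuming that noisy XOR is hard, we also obtain lower bounds with smaller exponents against all polynomial-time learners, for forests when $d\ge3$ and for single oblique trees when $d\ge5$.

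## Introduction

Composite trees, introduced by DeSalvo and Mohri (2016), are decision trees whose leaves carry classifiers from rich families, such as polynomial threshold functions. These authors bound the error of one composite tree in terms of Rademacher complexities. Their algorithm selects each tree separately using that bound and then lets the trees vote.

The classifier that is deployed is the forest, so one would like a guarantee relative to the best *forest*. There is no statistical obstacle: in fixed dimension, $\widetilde O(l)$ examples suffice for forests with $l$ leaves, as they do for one tree. For one tree with axis-aligned questions there is no computational obstacle either, since the empirical error can be minimized by dynamic programming over boxes, as in (Blanchard et al. 2007).

We show that voting creates a computational obstacle, already for a bounded number of trees in the plane, and we determine its size in several cases. Table 1 lists the exponents of $l$ in the sample size, at constant accuracy. A *barrier* is an unconditional lower bound against predictors of low degree in the labels and against sum-of-squares bounds on the Rademacher complexity.

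**Table 1.** Exponents of $l$. Here $\theta_d=3d/4$ for even $d$, and $\theta_d=3d/4+1/(4d)$ for odd $d$. Upper bounds omit logarithms. Lower bounds hold up to an arbitrarily small loss in the exponent, at a sufficiently small constant accuracy.

| Class | Polynomial-time learner | Barrier | All polynomial-time learners, if noisy XOR is hard |
|---|---|---|---|
| Composite or oblique forests | $d$ | $d$ | $d/2$, for $d\ge3$ |
| Axis-aligned forests, $d=2$ | $3/2$ | $3/2$ | – |
| Axis-aligned forests, $d\ge3$ | $\theta_d$ | $5d/8$ | $d/2$ |
| Polytopes | $\lfloor d/2\rfloor$ | $\lfloor (d+1)/3\rfloor$, for $d\ge5$ | $\lfloor d/2\rfloor/2$, for $d\ge6$ |

Our main contributions are the barriers and the learner for axis-aligned forests. Barriers are a standard form of evidence for hardness (Barak and Moitra 2016; Schramm and Wein 2022), but they do not exclude every polynomial-time algorithm (Holmgren and Wein 2021). Only the last column concerns all such algorithms.

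Earlier hardness results for improper learning of trees and related classes let the dimension grow (Daniely and Vardi 2021; Vardi 2026). In fixed dimension, Bshouty et al. (1998) learn Boolean combinations of $l$ halfspaces in polynomial time, with hypotheses having about $l^d$ cells. We know of no earlier polynomial-time agnostic learner for axis-aligned forests with exponent below $d$.

The closest work is by Daniely, Linial, and Shalev-Shwartz (2013). They prove a conditional gap between statistical and computational sample sizes for halfspaces over sparse vectors, and obtain upper bounds from the matrix prediction method of Hazan, Kale, and Shalev-Shwartz (2012). Our last column adapts that kind of reduction. It encodes one variable per coordinate, so it stops at the exponent $d/2$ and gives nothing in the plane. Our barriers go beyond $d/2$ by using many more trees than dimensions.

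We first fix notation and define the classes. The Learning Guarantees section gives efficiently computable Rademacher bounds, and the Lower Bounds section proves the last two columns of Table 1. The Algorithm section turns the computable bounds into a learner.

## Preliminaries

Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are drawn i.i.d. from an arbitrary distribution, and $R(f)=\Pr[f(x)\ne y]$. A possibly randomized algorithm *learns $\mathcal F$ to accuracy $\epsilon$* if, for every distribution, its expected error on a new example is at most $\inf_{f\in\mathcal F}R(f)+\epsilon$. Its predictions need not come from a member of $\mathcal F$.

The dimension $d\ge2$ and a degree bound $q\ge1$ are fixed. Constants, and exponents of running times, may depend on them. Polynomial time means that training and prediction take time polynomial in $l$, $1/\epsilon$ and the bit length of the data. We set $\operatorname{sgn}(u)=1$ if $u>0$ and $\operatorname{sgn}(u)=-1$ otherwise. The vector $\sigma$ is uniform on $\{\pm1\}^m$.

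An *$\epsilon$-relaxation of $\mathcal F$ on $m$ points* assigns to each sequence $x_1,\dots,x_m$ a compact set $W\subseteq[-1,1]^m$. Writing $\Phi(v)=\max_{w\in W}\langle w,v\rangle$, we require:

- **(R1)** For every $f\in\mathcal F$, some $w\in W$ satisfies $\sum_k|w_k-f(x_k)|\le\epsilon m$.
- **(R2)** $\mathbb E\,\Phi(\sigma)\le\epsilon m$.
- **(R3)** On sign vectors, $\Phi$ can be computed within additive error $\epsilon$ in polynomial time.

Consider polynomials in variables $z_c$, reduced by the rule $z_c^2=1$. A *pseudo-expectation of degree $w$* is a linear functional $\widetilde{\mathbb E}$ on those of degree at most $w$, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}P^2\ge0$ whenever $\deg P\le w/2$. The degree-$w$ sum-of-squares relaxation of $\max_zP(z)$ is the maximum of $\widetilde{\mathbb E}P$ over these functionals.

## Composite Forests

In this paper, the node questions and leaf classifiers of a composite tree are signs of polynomials of degree at most $q$. A *composite forest* is the sign of a weighted sum of composite trees. It is a *uniform vote* if all weights are one. An *oblique tree* has affine questions and constant leaves. An *axis-aligned tree* has single-coordinate threshold questions and constant leaves. We use three classes.

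- $\mathcal C_l$ consists of the composite forests with at most $l$ leaves in total.
- $\mathcal A_l$ consists of the functions $\operatorname{sgn}\big(\sum_{k=1}^l\alpha_k1_{Q_k}\big)$, with $\alpha_k\in\mathbb R$ and axis-parallel boxes $Q_k$. It contains all forests of axis-aligned trees with at most $l$ leaves in total, even with real leaf scores.
- $\mathcal P_l$ consists of the classifiers that predict one label on an intersection of at most $l$ halfspaces and the other label elsewhere. Each is an oblique tree with at most $l+1$ leaves.

A box or a polynomial sign has $m^{O(1)}$ possible traces on $m$ points, and a linear threshold of at most $l$ given functions has $m^{O(l)}$. Each class therefore has $m^{O(l)}$ traces, and empirical risk minimization learns it from $\widetilde O(l/\epsilon^2)$ examples.

## Learning Guarantees

Let $a=\lceil d/2\rceil$, $b=\lfloor d/2\rfloor$ and $\theta_d=d-ab/d$.

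**Theorem 1.** *For $l\ge2$ and $\epsilon\in(0,1)$, each class below has an $\epsilon$-relaxation on $m$ points, for an explicit $m$ of the stated order.*

1. *For $\mathcal A_l$: $m=O\big((l/\epsilon)^{\theta_d}\,\epsilon^{-2}\log^2(l/\epsilon)\big)$.*
2. *For $\mathcal C_l$: $m=O\big((l/\epsilon^3)^d\big)$.*
3. *For $\mathcal P_l$: $m=O\big(l^{\lfloor d/2\rfloor}\epsilon^{-2}\log(l/\epsilon)\big)$.*

### Bounds for axis-aligned forests

We divide the sample into blocks so that, on most blocks, the forest compares a function of the first $a$ coordinates with a function of the last $b$. The division is inspired by the partition of Overmars and Yap (1991) for Klee's measure problem. We handle the comparisons with the max-norm (Srebro and Shraibman 2005), in the spirit of Hazan, Kale, and Shalev-Shwartz (2012).

*Proof of part 1.* Set
$$n=\lceil(4d^2l/\epsilon)^{1/d}\rceil,\quad L=n^d,\quad M=n^{d^2-ab},\quad \Gamma=2\lceil\log_2(2M)\rceil+1,$$
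and $m=M\lceil16\Gamma^2/\epsilon^2\rceil$. This has the stated order. Replace each coordinate of each point by its rank in the sample, breaking ties by index. The trace of a box is then the trace of a box with half-integer endpoints. All cuts below are also made at half-integers.

*The relaxation.* Let $I=\{1,\dots,a\}$, and let $I'$ be the set of remaining coordinates. Put $N_i=n^a$ for $i\in I$ and $N_i=n^b$ for $i\in I'$. Cut the space along coordinate 1 into $N_1$ slabs with equally many points. Cut each slab along coordinate 2 into $N_2$ parts with equally many points, and continue through coordinate $d$. This gives $N=n^{a^2+b^2}$ *blocks*.

Inside each block, and separately for each $i$, cut along coordinate $i$ into $L/N_i$ parts with equally many points, called *$i$-bins*. The choice of $m$ makes all these divisions exact. The *row* of a point consists of its block and its $i$-bins for $i\in I$. Its *column* consists of its block and its $i$-bins for $i\in I'$. There are $Nn^{ab}=M$ rows and $M$ columns.

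Let $W$ be the set of $w\in[-1,1]^m$ of the form
$$w_k=\langle u_{\mathrm{row}(k)},v_{\mathrm{col}(k)}\rangle,$$
where all the vectors have squared norm at most $\Gamma$. Computing $\Phi$ is a bounded, strictly feasible semidefinite program, so (R3) holds.

By Grothendieck's inequality, $\Phi(\sigma)$ is at most $2\Gamma$ times the maximum of $\sum_k\sigma_k\xi_{\mathrm{row}(k)}\zeta_{\mathrm{col}(k)}$ over $\xi,\zeta\in\{\pm1\}^M$. Massart's lemma then gives
$$\mathbb E\,\Phi(\sigma)\le2\Gamma\sqrt{2m\cdot2M\ln2}\le4\Gamma\sqrt{mM}\le\epsilon m,$$
which is (R2).

*Approximation.* Fix $f=\operatorname{sgn}(\sum_k\alpha_k1_{Q_k})$. A hyperplane *cuts* a region if it meets its interior. A hyperplane orthogonal to coordinate $i$ cuts at most one child of each region divided at stage $i$. Hence it cuts at most $N/N_i$ blocks, and at most one $i$-bin in each. These bins contain at most $m/L$ points in total.

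By the same argument, at most $N/(N_iN_j)=N/L$ blocks are cut by both of two given hyperplanes orthogonal to $i\in I$ and $j\in I'$. These blocks also contain at most $m/L$ points.

Discard a point in either of the following cases:

- for some $i$, its $i$-bin is cut by a facet hyperplane of some $Q_k$ orthogonal to coordinate $i$;
- its block is cut by two facet hyperplanes of the same $Q_k$, one for a coordinate in $I$ and one for a coordinate in $I'$.

At most $(2d+4ab)lm/L\le2d^2lm/L\le\epsilon m/2$ points are discarded.

On a block that retains a point, each $1_{Q_k}$ depends only on the coordinates in $I$ or only on those in $I'$. Two retained points in the same row lie on the same side of every facet hyperplane for a coordinate in $I$, and likewise for columns and $I'$. We can thus assign numbers $g$ to the rows and $g'$ to the columns so that, at every retained point,
$$f(x_k)=1\iff g(\mathrm{row}(k))>g'(\mathrm{col}(k)).$$

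Replace these numbers by integers in $[0,2M)$, preserving order and ties, and write them with $\lceil\log_2(2M)\rceil$ bits. For a row, let $U$ be the indicator vector of the binary strings $\omega$ such that $\omega1$ is a prefix of its number. For a column, define $V$ in the same way with $\omega0$. Then $\langle U,V\rangle=1_{g>g'}$.

The vectors $u=(\sqrt2\,U,1)$ and $v=(\sqrt2\,V,-1)$ have squared norm at most $\Gamma$. They define a sign vector in $W$ that agrees with $f$ at all retained points. This proves (R1). □

### Bounds for composite forests and polytopes

The other two parts follow from standard geometric tools. Both use the fact that the traces of polynomial signs on $m$ points can be listed in polynomial time, by adding one point at a time and testing each extension with a linear program.

*Proof of part 2.* Any $k$ polynomial signs take $O(k^d)$ joint values on $\mathbb R^d$ (Warren 1968). For a set system with this property, any $m$ points can be ordered so that each set separates $O(m^{1-1/d})$ consecutive pairs. The order can be found in time polynomial in the size of the system (Chazelle and Welzl 1989; see Matoušek 1999, Chapter 5, for this form).

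Let $m$ be a multiple of $t=\lceil\epsilon^{-2}\rceil$, and divide the order into runs of $t$ points. Let $W$ consist of the vectors in $[-1,1]^m$ that are constant on each run. Then $\Phi(\sigma)$ is the sum of the absolute values of the run sums. This gives (R3), and also $\mathbb E\,\Phi(\sigma)\le m/\sqrt t\le\epsilon m$.

A member of $\mathcal C_l$ is a function of at most $2l$ polynomial signs, so it is constant on all but $O(lm^{1-1/d})$ runs. Hence (R1) holds once $m$ exceeds a suitable constant times $(lt/\epsilon)^d$. □

*Proof of part 3.* Intersect the polytope with a large simplex containing the sample. Perturb it, without changing its trace, so that it is simple or empty. It then has a triangulation with at most $N=O(l^{\lfloor d/2\rfloor})$ simplices (Clarkson 1988). After a small generic translation, no sample point lies on the boundary of a simplex.

The trace is therefore a disjoint union of at most $N$ members of $\mathcal S$, the family of nonempty traces of intersections of $d+1$ halfspaces. This family has polynomial size. Let $W$ consist of the vectors
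$$\pm\Big(2\sum_{\Delta\in\mathcal S}\alpha_\Delta1_\Delta-1\Big),\qquad \alpha\ge0,\quad\sum_\Delta\alpha_\Delta\le N,\quad\sum_\Delta\alpha_\Delta1_\Delta\le1 .$$
Then (R1) holds with no error, and (R3) holds by linear programming.

As in (Scott and Nowak 2006), we weight each piece by the square root of its size. The Cauchy–Schwarz inequality gives $\sum_\Delta\alpha_\Delta\sqrt{|\Delta|}\le\sqrt{Nm}$. Therefore
$$\mathbb E\,\Phi(\sigma)\le\sqrt m+2\sqrt{Nm}\;\mathbb E\max_{\Delta\in\mathcal S}\frac{|\sum_{k\in\Delta}\sigma_k|}{\sqrt{|\Delta|}}=O\big(\sqrt{Nm\log m}\big),$$
and (R2) follows. □

## Lower Bounds

We say that the classes $\mathcal F_l$ have a *barrier at exponent $\lambda$* if, for every $\eta>0$, there are $\gamma,\delta>0$ such that the following holds for all large $l$. There is a finite set $\Omega\subset\mathbb R^d$ with $|\Omega|\ge l^{\lambda-\eta}$. There are also classifiers $f_z\in\mathcal F_l$ and distributions $\mathcal D_z$ with uniform marginal on $\Omega$, indexed by sign vectors $z$. For $x\in\Omega$, the value $f_z(x)$ is a polynomial in $z$ whose degree is bounded independently of $l$. Moreover:

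- **(B1)** For every $z$, some member of $\mathcal F_l$ has error at most $1/2-\gamma$ under $\mathcal D_z$.
- **(B2)** Draw $z$ uniformly, then draw $m$ training examples and a test example $(x,y)$ from $\mathcal D_z$. Let $p$ be a polynomial of degree at most $l^\delta$ in the training labels, whose coefficients depend arbitrarily on $x$ and the training points. Then
$$|\mathbb E[yp]|\le\sqrt{m/|\Omega|}\,\sqrt{\mathbb E[p^2]}.$$
- **(B3)** For any distinct $x_1,\dots,x_m\in\Omega$, the degree-$\lfloor l^\delta\rfloor$ sum-of-squares relaxation of $\max_z\frac1m\sum_k\sigma_kf_z(x_k)$ has expected value at least $\gamma$.

To read these conditions, suppose that $l^{1+\eta}\le m\le l^{\lambda-2\eta}$. By (B1), empirical risk minimization has a constant advantage over guessing. By (B2), every normalized low-degree predictor has vanishing correlation with the label. The Rademacher complexity of our classes tends to zero in this range, but by (B3) its relaxation does not. In our constructions, $z$ lists the leaf labels of fixed trees, so this failure occurs even when the splits are known.

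**Theorem 2.** *Let $d\ge2$.*

1. *Each of the following classes, with at most $l$ leaves in total, has a barrier at exponent $d$: uniform votes of oblique trees; uniform votes of composite trees with axis-aligned questions and affine leaves; and single trees with quadratic questions and constant leaves.*
2. *Uniform votes of axis-aligned trees with at most $l$ leaves in total have a barrier at exponent $\max(3/2,\,5d/8)$.*
3. *For $d\ge5$, the class $\mathcal P_l$ has a barrier at exponent $\lfloor(d+1)/3\rfloor$.*

*For votes of oblique trees and of axis-aligned trees, the number of trees needed depends only on $d$ and $\eta$.*

The proof occupies the next three subsections.

### From expansion to barriers

A *design* is a finite set $\Omega$ with $K\ge2$ partitions. Their parts are called *cells*, and cells of different partitions are regarded as distinct. A cell is *odd* for $B\subseteq\Omega$ if it contains an odd number of points of $B$. The design is *$(r,\beta)$-expanding* if every $B$ with $|B|\le r$ has at least $\beta|B|$ odd cells.

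Give each cell $c$ a sign $z_c$, and let $T_j(x)$ be the sign of the cell containing $x$ in partition $j$. Define
$$\chi_z(x)=\prod_{j=1}^KT_j(x),\qquad f_z(x)=2\prod_{j=1}^K\frac{1+T_j(x)}2-1 .$$
Thus $f_z(x)=-1$ exactly when $x$ lies in a negative cell. Equivalently, $f_z$ is the uniform vote of $T_1,\dots,T_K$ and $K-1$ trees that always predict $-1$. Under $\mathcal D_z$, the point $x$ is uniform on $\Omega$ and its label is $\chi_z(x)$, flipped independently with probability $1/4$. The noise prevents a direct solution by Gaussian elimination.

The next lemma adapts the argument of Grigoriev (2001) and Schoenebeck (2008), with the width bound of Ben-Sasson and Wigderson (2001).

**Lemma 1.** *Suppose that a class realizes all the functions $\pm f_z$ on $\Omega$, and let $\gamma=2^{-K-1}$. Then (B1) holds. If the design is $(r,\beta)$-expanding with $\beta>0$, then (B2) holds for degree at most $r-1$, and (B3) holds for every even degree $w$ with $K\le w<\beta r/2$.*

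*Proof.* For $\tau\in\{\pm1\}^K$, let $\tau z$ be obtained by multiplying the signs in partition $j$ by $\tau_j$. Then
$$\sum_\tau\Big(\prod_j\tau_j\Big)f_{\tau z}=2\chi_z .$$
So one of the functions $\pm f_{\tau z}$ has correlation at least $2^{1-K}$ with $\chi_z$, and at least $2^{-K}$ with $y$. This proves (B1).

For (B2), take $p$ multilinear and condition on all the points. Suppose that $x$ is not a training point. For $|U|\le r-1$, the expectation of $y\prod_{k\in U}y_k$ is a multiple of $\mathbb E_z\prod_{u\in B}\chi_z(u)$, where $B$ is the set of points occurring an odd number of times among $x$ and $(x_k)_{k\in U}$. This set contains $x$ and has at most $r$ elements. It therefore has an odd cell, and the expectation is zero. The remaining event has probability at most $m/|\Omega|$, so Cauchy–Schwarz gives (B2).

For (B3), fix $\sigma$ and write $z_S=\prod_{c\in S}z_c$. Start from the equations $\chi_z(x_k)=\sigma_k$ and $1=1$. Repeatedly multiply two available equations, keeping the result if it has at most $w$ variables.

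Every equation obtained is the product of the initial equations over a set $B$ of at most $r/2$ points. Indeed, by induction a new product corresponds to a set of at most $r$ points. Its variables are the odd cells of that set, so $\beta|B|\le w<\beta r/2$. The same inequality shows that an equation with no variables has $B=\emptyset$. Hence no monomial receives both signs.

Let $\widetilde{\mathbb E}z_S$ be the derived sign of $z_S$ if there is one, and zero otherwise. On sets of size at most $w/2$, the relation "$z_Sz_{S'}$ has a derived sign" is an equivalence relation. On each equivalence class, the matrix $(\widetilde{\mathbb E}z_Sz_{S'})$ has the form $vv^\top$, and entries between classes vanish. Thus $\widetilde{\mathbb E}$ is a pseudo-expectation.

Average it over the substitutions $z\mapsto\tau z$ with $\prod_j\tau_j=1$. This preserves $\widetilde{\mathbb E}\chi_z(x_k)=\sigma_k$, and it gives value zero to every nonempty proper subproduct of $T_1(x_k),\dots,T_K(x_k)$. Consequently
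$$\widetilde{\mathbb E}f_z(x_k)=2^{1-K}(1+\sigma_k)-1 .$$
Multiplying by $\sigma_k$ and averaging over $k$ and $\sigma$ gives $2^{1-K}\ge\gamma$. □

We obtain expanding designs by thinning a grid.

**Lemma 2.** *Fix $g,s,C,\nu>0$, and let $|G|=n^g$. Suppose that certain subsets of $G$ with at least two elements are called dense, and that for each $t\ge2$ at most $t^{Ct}n^{g+s(t-1)}$ dense sets have size $t$. Then, for large $n$, some $\Omega\subseteq G$ with $|\Omega|\ge\frac12n^{g-s-\nu}$ contains no dense set of size at most $r=n^{\nu/(4C)}$.*

*Proof.* Keep each point independently with probability $n^{-s-\nu}$. For $2\le t\le r$ we have $t^{Ct}\le r^{2C(t-1)}=n^{\nu(t-1)/2}$. The expected number of surviving dense sets of size at most $r$ is therefore at most
$$n^{g-s-\nu}\sum_{t\ge2}n^{-\nu(t-1)/2}\le\tfrac12n^{g-s-\nu}.$$
Delete one point from each. The expected number of remaining points is at least $\frac12n^{g-s-\nu}$. □

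In each application, $K$ and $\beta$ are constants, $r$ is a positive power of $n$, and the number of leaves is at most a constant times a power of $n$. Given $l$, we take the largest admissible $n$. Lemma 1 then applies with degree $l^\delta$ for some $\delta>0$.

### Barriers for composite forests and polytopes

Let $k\ge2$ and $G=\{0,\dots,n-1\}^k$. Associate with $x\in G$ the polynomial $P_x(u)=\sum_{i=1}^kx_iu^{i-1}$. For $j=1,\dots,K$, partition $G$ according to the value of $P_x(j)$. For fixed $k$ and $K$, there are $O(n)$ cells. This is an integer version of the polynomial designs of Nisan and Wigderson (1994). We show that a slight thinning makes it expand.

**Proposition 1.** *For every $\nu\in(0,1)$, there are constants $K$ and $\beta>0$ such that, for large $n$, some $\Omega\subseteq G$ with $|\Omega|\ge\frac12n^{k-2\nu}$ is $(r,\beta)$-expanding, where $r$ is a fixed positive power of $n$.*

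*Proof.* Take $K\ge2k^3/\nu$ and $\beta=k^2/K$. Call a set $B$ of $t\ge2$ points dense if it has fewer than $\beta t$ odd cells. In a dense set, fewer than $\beta t$ points are alone in one of their cells.

Every other point $x\in B$ has a partner in $B$ in each of its $K$ cells. Two distinct points share at most $k-1$ cells. We can therefore choose $K'\ge K/k$ distinct partners of $x$, associated with distinct partitions.

Order $B$ uniformly at random. The probability that fewer than $k$ of these partners precede $x$ is $k/(K'+1)\le\beta$. If at least $k$ precede it, then $x$ is determined by $k$ pairs, each consisting of a partition and an earlier position. Indeed, these pairs give $k$ values of a polynomial of degree less than $k$.

Hence $B$ has an ordering in which all but at most $2\beta t$ points are determined in this way. Each undetermined point has $n^k$ possible values. The number of dense $t$-sets is thus at most
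$$\big(1+(Kt)^k\big)^t\,n^{2\beta kt}\le t^{Ct}n^{\nu t}\le t^{Ct}n^{k+\nu(t-1)}$$
for a constant $C$. Apply Lemma 2 with $g=k$ and $s=\nu$. Singletons have $K$ odd cells, so they also expand. □

*Proof of Theorem 2, parts 1 and 3.* Take $\nu<\eta/2$. It remains to realize $\pm f_z$ on $G$ with $O(n)$ leaves or facets. No vote below has ties, so negation is immediate.

For part 1, let $k=d$. The value $P_x(j)$ is linear in $x$, so $T_j$ is an oblique tree with $O(n)$ leaves. Thus $f_z$ is a uniform vote of $2K-1$ oblique trees.

For composite trees, take the following two one-leaf trees for each negative cell $\{P_x(j)=v\}$:
$$\operatorname{sgn}\big(P_x(j)-v-\tfrac12\big),\qquad\operatorname{sgn}\big(v-\tfrac12-P_x(j)\big).$$
Their sum is $-2$ on that cell and $0$ elsewhere on $G$. Together with one constant tree $+1$, they have uniform vote $f_z$.

A single tree computes $f_z$ by asking, for each negative cell in turn, whether
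$$(P_x(j)-v)^2<\tfrac12. \tag{1}$$

For part 3, let $k=\lfloor(d+1)/3\rfloor$. Map $x$ to the $k$ coefficients of $P_x$ followed by the $2k-1$ coefficients of $P_x^2$. This embeds $G$ in $\mathbb R^{3k-1}\subseteq\mathbb R^d$. The left side of (1) equals $P_x^2(j)-2vP_x(j)+v^2$, which is affine in the new coordinates. The set $\{f_z=1\}$ is therefore the trace of an intersection of $O(n)$ halfspaces. □

### Barriers for axis-aligned forests

Fix an even integer $J\ge2$. Let $G=\{0,\dots,n^J-1\}^d$, and write each coordinate with $J$ digits in base $n$. A *shape* is a vector $(h_1,\dots,h_d)$ of nonnegative integers with sum at most $J$. It partitions $G$ according to the first $h_i$ digits of each coordinate $i$. An axis-aligned tree with at most $n^J$ leaves realizes this partition. For any collection of shapes, $\pm f_z$ is then a uniform vote of a bounded number of such trees, with $O(n^J)$ leaves in total.

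For nonempty $B\subseteq G$, let $\pi_i(h)$ be the number of distinct prefixes of length $h$ in coordinate $i$, and put
$$D(B)=\sum_{i=1}^d\sum_{h=1}^J\big(\pi_i(h)-1\big).$$

To describe a list of $t$ points, first specify, for each $(i,h)$, which points have equal prefixes. There are at most $t^{dJt}$ choices. Then give the last digit of each distinct prefix, which takes $D(B)+dJ$ digits. Hence at most $t^{dJt}n^{dJ+s(t-1)}$ sets of size $t$ satisfy $D(B)\le s(t-1)$.

For any fixed $s>0$, Lemma 2 with $\nu=1$ now gives a set $\Omega$ and a positive power $r$ of $n$ such that
$$|\Omega|\ge\tfrac12n^{dJ-s-1},\qquad D(B)\ge s(|B|-1)\quad\text{for all }B\subseteq\Omega\text{ with }1\le|B|\le r. \tag{2}$$

**Proposition 2.** *Let $d=2$, use the $K=J+1$ shapes $(h,J-h)$, and take $s=(K+1)/2$. Then (2) implies that $\Omega$ is $(r,1)$-expanding.*

*Proof.* Let $1\le|B|=t\le r$, and join two points of $B$ if they share a cell. The number of odd cells is additive over connected components, so we may assume that $B$ is connected.

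Fix $h\in\{0,\dots,J\}$, and form a bipartite graph. Its vertices are the length-$h$ prefixes of first coordinates and the length-$(J-h)$ prefixes of second coordinates that occur in $B$. Its edges are the occupied cells of shape $(h,J-h)$.

This graph is connected. To see this, suppose that two points share a cell of shape $(h',J-h')$. If $h'\ge h$, their edges have a common endpoint on the first side. If $h'\le h$, they have a common endpoint on the second side.

The graph therefore has at least $\pi_1(h)+\pi_2(J-h)-1$ edges. Summing over $h$ shows that $B$ occupies at least $D(B)+K$ cells. There are $Kt$ incidences between points and cells, so the number of cells containing exactly one point of $B$ is at least
$$2\big(D(B)+K\big)-Kt\ge(K+1)(t-1)+2K-Kt\ge t.\qquad\square$$

**Proposition 3.** *Let $d\ge2$, use all shapes, and take $s=d(3J+1)/8+1$. Then (2) implies that $\Omega$ is $(r,1/(3dJ))$-expanding.*

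*Proof.* Let $1\le|B|=t\le r$. For $x\in B$, let $C_i(x,h)$ be the set of points of $B$ that share the first $h$ digits of coordinate $i$ with $x$. Define
$$\mu(x)=\sum_{i=1}^d\sum_{h=1}^J\frac1{|C_i(x,h)|}.$$
Since $s\le dJ$, (2) gives
$$\sum_{x\in B}\mu(x)=D(B)+dJ\ge st. \tag{3}$$

Call $x$ *exposed* if one of its cells contains exactly one or three points of $B$. We claim that $\mu(x)\le s-1$ if $x$ is not exposed.

For such $x$, each $C_i(x,h)$ has either two points or at least four. Let $e_i$ count the $h\in\{1,\dots,J\}$ for which it has two. These are the largest $e_i$ values of $h$, and
$$\mu(x)\le\tfrac14\Big(dJ+\sum_ie_i\Big).$$
It suffices to show that $\sum_ie_i\le d(J+1)/2$. This is clear if $e=\max_ie_i\le J/2$.

Suppose that $e\ge J/2+1$, with the maximum attained at $i$, and write $C_i(x,J-e+1)=\{x,u\}$. The point $x$ is not alone in any cell, so $u$ agrees with $x$ in all of coordinate $i$. For $j\ne i$, consider the shape with $J-e+1$ digits in coordinate $i$ and $e-1$ digits in coordinate $j$. The cell of $x$ must contain $u$. Thus $u$ shares at least $e-1$ digits with $x$ in every coordinate.

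Let $E$ be the set of coordinates in which $u$ and $x$ differ. Applying (2) to this pair gives
$$dJ/4\le s\le D(\{x,u\})\le|E|(J-e+1)\le|E|J/2,$$
so $|E|\ge d/2$.

For $j\in E$ and $h\le e-1$, the set $C_j(x,h)$ contains $u$ and at least two points of $C_j(x,J)$, neither of which is $u$. Hence $e_j\le J+1-e$. Since $J+1-e\le e$ and $|E|\ge d/2$,
$$\sum_je_j\le|E|(J+1-e)+(d-|E|)e\le d(J+1)/2 .$$
This proves the claim.

Every point has $\mu(x)\le dJ$. By (3), at least $t/(dJ)$ points are exposed. Each lies in an odd cell with at most three points of $B$, so there are at least $t/(3dJ)$ odd cells. □

*Proof of Theorem 2, part 2.* We have $l=\Theta(n^J)$. In Proposition 2, $|\Omega|\ge\frac12n^{3J/2-2}$. In Proposition 3, $|\Omega|\ge\frac12n^{5dJ/8-d/8-2}$. Take $J$ large in terms of $d$ and $\eta$, and apply Lemma 1. This gives the exponent $3/2$ for $d=2$, and the exponent $5d/8>3/2$ for $d\ge3$. □

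### Bounds for all polynomial-time learners

Fix $k\ge3$, and choose $k$ independent uniformly random functions $T_j:\{1,\dots,n\}\to\{\pm1\}$. A *noisy $k$-XOR example* is a uniform $x\in\{1,\dots,n\}^k$ with label $\prod_jT_j(x_j)$, flipped with probability $1/4$.

The *noisy XOR assumption* states the following for every $k\ge3$ and $\eta>0$. No randomized polynomial-time algorithm can distinguish $n^{k/2-\eta}$ such examples from examples with independent uniform labels, with advantage bounded away from zero. This is the $k$-partite form of a standard conjecture (Feige 2002; Alekhnovich 2003; Barak and Moitra 2016).

**Theorem 3.** *Under the noisy XOR assumption, no polynomial-time algorithm learns the following classes to accuracy $2^{-k-2}$ from $O(l^{k/2-\eta})$ examples, for any $\eta>0$:*

1. *uniform votes of axis-aligned trees with at most $l$ leaves in total, where $k=d\ge3$;*
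2. *single oblique trees with at most $l$ leaves, where $k=\lceil d/2\rceil\ge3$;*
3. *$\mathcal P_l$, where $k=\lfloor d/2\rfloor\ge3$.*

*Proof.* Noisy XOR examples follow $\mathcal D_z$ for the design of the $k$ coordinate partitions. We realize $\pm f_z$ with $l=O(n)$.

In case 1, each $T_j$ is an axis-aligned tree. In case 3, replace each $x_j$ by $(x_j,x_j^2)$, so that the tests $(x_j-v)^2<1/2$ become affine. In case 2, lift only the first $k-1$ coordinates. Exclude their negative cells one after another, and finish with a threshold tree on $x_k$. This uses $2k-1\le d$ dimensions.

By (B1) in Lemma 1, a learner would predict the label of one further example correctly with probability at least $1/2+2^{-k-2}$. With independent uniform labels, this probability is $1/2$. Testing the prediction contradicts the assumption. □

## Algorithm

We turn a relaxation into a learner with the forecaster of Cover (1965), in the randomized form of Cesa-Bianchi and Shamir (2011). Kothari and Livni (2018) give a related reduction from agnostic learning to refutation.

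**Algorithm 1** RELAXEDFOREST($m-1$ labeled examples, test point $x$)

1. Draw $t$ uniformly from $\{1,\dots,m\}$, and insert $x$ into the sample at position $t$.
2. Build the relaxation $W$ for the resulting sequence $x_1,\dots,x_m$.
3. Draw $\sigma$, and compute $p=\frac12\big[\Phi(y_{<t},+1,\sigma_{>t})-\Phi(y_{<t},-1,\sigma_{>t})\big]$.
4. Clip $p$ to $[-1,1]$, and predict $+1$ with probability $(1+p)/2$.

For axis-aligned forests, each prediction solves two semidefinite programs.

**Theorem 4.** *With the relaxations and sample sizes of Theorem 1, Algorithm 1 learns $\mathcal A_l$, $\mathcal C_l$ and $\mathcal P_l$ to accuracy $2\epsilon$ in polynomial time.*

*Proof.* First suppose that $\Phi$ is computed exactly. Since $W\subseteq[-1,1]^m$, we have $|p|\le1$. For each $t$, the $m$ examples, including the test example, are i.i.d. The set $W$ depends only on their points, and
$$p\,y_t=\Phi(y_{\le t},\sigma_{>t})-\mathbb E_{\sigma_t}\Phi(y_{<t},\sigma_{\ge t}).$$
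The expectations telescope when we average over $t$. By (R1) and (R2), for every $f$ in the class,
$$\mathbb E[p\,y_t]=\frac{\mathbb E\,\Phi(y_1,\dots,y_m)-\mathbb E\,\Phi(\sigma)}m\ge1-2R(f)-2\epsilon .$$
The expected error is $(1-\mathbb E[p\,y_t])/2\le R(f)+\epsilon$. Computing $\Phi$ within $\epsilon$ changes the clipped value of $p$ by at most $\epsilon$, and the error by at most $\epsilon/2$. □

## Conclusion

In fixed dimension, a forest and a single tree with the same number of leaves have nearly the same statistical cost, but efficient methods face a polynomial obstacle for the forest. Our polynomial-time exponents meet the low-degree and sum-of-squares barriers at $3/2$ for axis-aligned forests in the plane, at $d$ for composite and oblique forests, and at $2$ for polytopes in $\mathbb R^5$.

We have not determined the exponent for axis-aligned forests when $d\ge3$, or for polytopes when $d=4$ or $d\ge6$. It also remains open whether the matching lower bounds extend to all polynomial-time learners under a standard hardness assumption.
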